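# Stability of HITS Without an Eigengap

Claude

*Autonomous unpublished manuscript*

**Abstract**

The HITS algorithm of Kleinberg [12] is unstable in the worst case, and the known guarantees for its stability require a large gap between the top two singular values of the graph. We show that on random graphs no such gap is needed. We consider graphs whose links appear independently, with arbitrary probabilities bounded away from 1. We prove that HITS is stable with high probability on every such model, unless the largest in-degree, the largest out-degree and the squared top singular value all agree up to a polylogarithmic factor. The result follows from a bound on the effect of each individual link, which we show to be attained up to logarithmic factors. As a consequence, HITS is stable on power law graphs whose two degree exponents differ, whatever their community structure. Moreover, any fixed graph whose largest in-degree is polynomially larger than its largest out-degree becomes stable after a vanishing fraction of its links is deleted at random. We also prove that the exceptional case is real: on sparse product graphs with equal exponents, one link destabilizes HITS.

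## 1 Introduction

A Link Analysis Ranking algorithm infers the authority of Web pages from the links between them. The links are crawled imperfectly and can be edited by interested parties, so the output should not depend much on any few of them. Borodin et al. [4] formalized this requirement as *stability*, and showed that HITS [12] fails it on the class of all graphs. Two equally strong communities are enough, since one link decides which of them receives all the weight. The question that remains is whether such behavior is typical or accidental.

Donato, Leonardi and Tsaparas [11] made this question precise by defining stability *with high probability* on a class of random graphs. They proved it for HITS on *product graphs*, where the matrix of link probabilities has rank one, provided that its singular value is $\omega(\sqrt n)$. They asked whether this assumption can be weakened, whether power laws with exponent below 3 can be handled, and what happens on other random models.

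Their proof shows that the graph has a large *eigengap* $\sigma_1-\sigma_2$ and then applies perturbation theory. The other guarantees that we know of also rest on a large gap. This approach requires one community to be clearly stronger than all others. It says nothing about competing communities, which is the situation that raises the concern about stability in the first place.

**Our contribution.** We show that randomness can replace the eigengap. Let the links appear independently, with *arbitrary* probabilities bounded away from 1. Let $\sigma$ be the expected top singular value. Let $\Delta_{in}$ and $\Delta_{out}$ be the largest expected in-degree and out-degree, each increased by $\Theta(\log n)$. We prove that HITS is stable with high probability whenever

$$\sigma^4=\omega\left(\Delta_{in}\Delta_{out}\log^6 n\right).$$

Since $\sigma^2$ is essentially at least as large as every degree, this condition fails only if $\Delta_{in}$, $\Delta_{out}$ and $\sigma^2$ all agree up to a polylogarithmic factor. We assume nothing about the rank, the density, the connectivity or the eigengap of the model. The eigengap of the graph itself may tend to zero polynomially fast.

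Our main result, Theorem 2, is finer, and it covers the exceptional case too. If $\sigma\ge\log^7 n$, then with high probability, simultaneously for all sets $K$ of added or deleted links, the authority vector moves by

$$O(\log^2 n)\sum_{(i,j)\in K}\frac{(d_i^{out}\,d_j^{in})^{1/4}}{\sigma},$$

where $d_i^{out}$ and $d_j^{in}$ are the expected degrees, again increased by $\Theta(\log n)$. Thus the only dangerous links are those from a hub of almost maximal degree to an authority of almost maximal degree. The bound is attained up to the logarithmic factor (Theorem 6).

We derive several consequences.

- HITS is stable on the power law graphs of [11] for every exponent, as long as the link probabilities stay away from 1. This answers the stability part of their question on exponents below 3.
- On sparse product graphs with exponents above 3, HITS is stable if and only if the in-degree and out-degree exponents differ (Theorem 3).
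- A fixed graph with polynomially unbalanced maximum degrees becomes stable after a vanishing fraction of its links is lost at random (Theorem 4).
- The same bound holds for eigenvector centrality (Theorem 5), and the HITS iteration converges in polynomially many steps (Corollary 2).

The difficulty is that in an arbitrary model we know nothing about where the principal singular vector lives. We never locate it. Instead we elect one vertex, by comparing the characteristic polynomials of the vertex-deleted subgraphs. Because the matrix is nonnegative, the elected vertex stays elected when it gains edges. This allows us to use the randomness of that single vertex without paying for a union bound over all vertices.

## 2 Related Work

### 2.1 Stability of link analysis algorithms

Ng, Zheng and Jordan [18] bound the perturbation of HITS in terms of the eigengap. In the framework of [4], their result gives stability when $\sigma_1^2-\sigma_2^2=\omega(\sqrt d)$, where $d$ is the largest out-degree. Donato et al. [11] use the condition $\sigma_1-\sigma_2=\omega(1)$. Lempel and Moran [13] prove worst-case instability of the induced rankings, and Peserico and Pretto [20] show that HITS may need exponentially many iterations. For undirected graphs, the positive results of Zhang [24] on the principal eigenvector, and of Shen and Kolaczyk [21] on its largest entries, also assume spectral separation.

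### 2.2 Spectra of random graphs

Spectral analysis on low-rank random models was developed by Azar et al. [1]. Chung, Lu and Vu [9] determine the top eigenvalues of rank-one power law graphs, and Montealegre and Vu [16] the top eigenvectors of preferential attachment graphs. For general independent edges, Dasaratha [10] proves that eigenvector centrality concentrates when the expected matrix has a constant relative eigengap and top eigenvalue $\omega(\sqrt{\Delta\log n})$, where $\Delta$ is the largest expected degree. He also shows that concentration fails without the gap. Our results show that stability survives in that case. Bordenave and Lee [5] study the different problem of resampling many random entries of a homogeneous sparse matrix.

Nguyen, Tao and Vu [19] and Luh, Vogel and Yu [15] bound from below all the eigenvalue gaps of a matrix perturbed by identically distributed noise in every entry. Their bounds are inverse polynomial or smaller, and do not control the effect of a whole link. Like them, we delete one vertex and use interlacing.

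### 2.3 Isolation and smoothed analysis

That randomness separates the best solution from its competitors is the theme of the isolation lemma [17] and of the winner gap of Beier and Vöcking [3]. Theorem 1 is a spectral statement of this kind, and Theorem 4 is a smoothed analysis in the sense of Spielman and Teng [22]. The thinning argument in Lemma 4 is a continuous-time relative of Lubell's proof of Sperner's theorem [14]. Bourgain and Kenig [7] used Sperner's theorem to control eigenvalues under Bernoulli disorder.

## 3 The theoretical framework

### 3.1 Stability

Let $G$ be a directed graph on $n$ nodes, with adjacency matrix $W$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$. HITS multiplies the all-ones vector repeatedly by $W^TW$ and normalizes. The limit is the *authority vector* $a(G)$, a nonnegative unit right singular vector for $\sigma_1$. The *hub vector* is $h=Wa/\sigma_1$. We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\mathcal C_k(G)$ for the set of all graphs obtained from $G$ by adding or deleting at most $k$ links.

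**Definition 1** *HITS is* stable with high probability *on a class of random graphs if, for every fixed $k$, the quantity $\max_{G'\in\mathcal C_k(G)}\|a(G)-a(G')\|$ tends to 0 in probability as $n\to\infty$.*

This is the $(L_2,d_2)$-stability of [11], except that we do not require $G'$ to belong to the class. The changes are chosen after $G$ is revealed.

### 3.2 Independent-link graphs

Let $0<\kappa\le1$, and let $P=(p_{ij})$ be any $n\times n$ matrix with entries in $[0,1-\kappa]$. In the class $\mathcal G_n(P)$ the link $(i,j)$ is present with probability $p_{ij}$, independently of the other links. Both $P$ and $\kappa$ may depend on $n$. Some condition like $\kappa>0$ is needed, since otherwise every deterministic graph would be a model. With $L=\ln(2n)$, we define

$$d_i^{out}=\frac L\kappa+\sum_jp_{ij},\qquad d_j^{in}=\frac L\kappa+\sum_ip_{ij},\qquad \sigma=E[\sigma_1],\qquad \rho=\frac{(\Delta_{in}\Delta_{out})^{1/4}}{\sigma},$$

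where $\Delta_{out}=\max_id_i^{out}$ and $\Delta_{in}=\max_jd_j^{in}$. To exclude trivialities we assume $\sigma\ge1$.

### 3.3 Reduction to undirected graphs

Most of the analysis concerns a random simple undirected graph on $N$ vertices, whose edges are independent with probabilities $p_{vw}\le1-\kappa$. Let $B$ be its adjacency matrix and $\lambda=\lambda_1\ge\lambda_2\ge\cdots$ its eigenvalues. Let $g=\lambda_1-\lambda_2$, and let $x$ be a nonnegative unit eigenvector for $\lambda$. In this setting we put

$$L=\ln N,\qquad D_v=\frac L\kappa+\sum_wp_{vw},\qquad\sigma=E[\lambda]\ge 1,$$

and $\rho$ denotes any number such that $(D_vD_w)^{1/4}\le\rho\sigma$ whenever $p_{vw}>0$. For $s>\lambda$ the *resolvent* is $\Gamma(s)=(sI-B)^{-1}$. It is positive definite, and its power series shows that its entries are nonnegative and nonincreasing in $s$.

A directed graph is represented by the bipartite graph with $N=2n$ and

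$$B=\begin{bmatrix}0&W\\W^T&0\end{bmatrix}.$$

Then $\lambda=\sigma_1$, $g=\sigma_1-\sigma_2$ and $x=(h,a)/\sqrt2$. The numbers $D_v$ are the $d_i^{out}$ and $d_j^{in}$, and the value of $\rho$ from Section 3.2 is admissible.

## 4 Stability on the class of independent-link graphs

We first show that stability is governed by the diagonal of $\Gamma(\lambda+g)$. We then prove an anti-concentration bound for the edges at one vertex, and apply it to a suitably elected vertex in order to bound the whole diagonal. In Sections 4.1 to 4.4, the letter $C$ and the $O(\cdot)$ notation denote absolute constants.

### 4.1 Mathematical Tools

**Bernstein's inequality** [6]: Let $Y$ be a sum of independent variables with values in $[0,b]$. With probability at least $1-N^{-10}$,

$$|Y-EY|\le C\left(\sqrt{L\operatorname{Var}Y}+Lb\right)\le \tfrac12EY+C'Lb. \tag{1}$$

**Norms of random matrices** [2, Corollary 3.12 and Remark 3.13]: Let $M$ be a symmetric matrix of order at most $N$, whose entries on and above the diagonal are independent, centered and bounded by 1. If the variances in each row sum to at most $V$, then with probability at least $1-N^{-10}$,

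$$\|M\|\le C(\sqrt V+\sqrt L). \tag{2}$$

We use (2) only for the negative results.

**The top eigenvalue:** The following facts are standard.

**Lemma 1** *We have $\operatorname{Var}\lambda\le4E\sum x_v^2x_w^2\le2$, where the sum runs over the edges $vw$ of the graph. Consequently $\Pr[\lambda<\sigma/2]\le8/\sigma^2$, and every expected degree is at most $\sigma^2+2$. Also, $\sigma\ge\|EB\|$.*

PROOF: Let $\lambda_e$ be the top eigenvalue when the pair $e=vw$ is made a non-edge. Testing with $x$ gives $0\le\lambda-\lambda_e\le2B_{vw}x_vx_w$. The Efron–Stein inequality [6] gives $\operatorname{Var}\lambda\le\sum_eE(\lambda-\lambda_e)^2$. The other claims follow from Chebyshev's inequality, the fact that $\lambda^2$ is at least every degree, and Jensen's inequality. □

**Change of measure:** From now on let $\epsilon=\sqrt{\kappa/L}$. The next lemma says how far the edge probabilities can be raised without changing the probability of any event by much. Its proof is in Appendix A.

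**Lemma 2** *Let $L\ge4$ and $p_w\le1-\kappa$. Let the numbers $r_w$ satisfy*

$$0\le r_w\le\epsilon^2\qquad\text{and}\qquad\sum_wp_wr_w^2\le\epsilon^2. \tag{3}$$

*Then $p_we^{r_w}<1$. Let $\Pr$ and $\Pr'$ be the laws of independent Bernoulli variables with means $p_w$ and $p_we^{r_w}$ respectively. Then every event $U$ satisfies $\Pr[U]\le C\Pr'[U]+N^{-10}$ and $\Pr'[U]\le C\Pr[U]+N^{-10}$.*

### 4.2 A condition for stability

The following deterministic lemma measures a perturbation against the resolvent rather than against the eigengap. Bounds of this type are known in relative perturbation theory; see Wahl [23].

**Lemma 3** *Suppose that $g>0$, and let $\Gamma=\Gamma(\lambda+g)$. Let $B'$ be obtained from $B$ by adding or deleting the edges in a set $K$, and let $x'$ be any nonnegative unit top eigenvector of $B'$. Then*

$$\|x-x'\|\le24\sum_{vw\in K}\sqrt{\Gamma_{vv}\Gamma_{ww}}.$$

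PROOF: Let $F=B'-B$ and $\xi=2\sum_{vw\in K}\sqrt{\Gamma_{vv}\Gamma_{ww}}$. We must show that $\|x-x'\|\le12\xi$, so we may assume $\xi\le1/6$. Define $\|u\|_*^2=u^T\Gamma^{-1}u$. Then $\|x\|_*=\sqrt g$, and $\|u\|_*\ge\sqrt g\,\|u\|$ for all $u$. By Cauchy–Schwarz, $|u_v|\le\sqrt{\Gamma_{vv}}\,\|u\|_*$. Hence $|u^TFu'|\le\xi\|u\|_*\|u'\|_*$ for all $u,u'$.

Write $x'=\alpha x+z$ with $z\perp x$ and $0\le\alpha\le1$. Let $\delta=x'-x$ and

$$q=\lambda-x'^TBx'=z^T(\lambda I-B)z\ge g\|z\|^2.$$

Since $\|\delta\|^2=2(1-\alpha)\le2\|z\|^2$, we have $\|\delta\|_*^2=g\|\delta\|^2+q\le3q$. On the other hand, $x'^TB'x'\ge x^TB'x$ gives

$$q\le x'^TFx'-x^TFx=\delta^TF(\delta+2x)\le\xi\|\delta\|_*\left(\|\delta\|_*+2\sqrt g\right).$$

As $\xi\le1/6$, these two bounds give $\|\delta\|_*\le12\xi\sqrt g$. Therefore $\|\delta\|\le12\xi$. □

Intuitively, a competitor of the top eigenvector is harmless if the distance between the two eigenvalues is large compared with the weight that the two eigenvectors place on any single vertex. That distance may still be very small.

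### 4.3 The edges at one vertex

The reciprocal of a diagonal entry of the resolvent is determined by a quadratic form in the edges at that vertex. The entry is large when this form lies just below a threshold. We show that this is unlikely, even relative to an increasing event of small probability. A set $A\subseteq\{0,1\}^m$ is *increasing* if it is closed under changing zeros to ones.

**Lemma 4** *Let $L\ge4$ and $m\le N$. Let $c\in\{0,1\}^m$ have independent coordinates with means $p_w\le1-\kappa$, and let $D\ge\max\{\epsilon^{-2},\sum_wp_w\}$. Let $Q$ be a positive semidefinite matrix with nonnegative entries, and let $f(c)=c^TQc$. For $0<\theta\le1/2$ and $J>0$ define*

$$\Lambda=\{c:\ 1-\theta\le f(c)<1,\ \text{ and }(Qc)_w\le J\text{ whenever }c_w=1\}.$$

*Then every increasing set $A$ satisfies*

$$\Pr[A\cap\Lambda]\le\frac C\epsilon\left(\theta\sqrt D+\min\{J\sqrt D,\ L\sqrt J\}\right)\Pr[A]+CN^{-8}.$$

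PROOF: Suppose that we have a set $\Lambda'\subseteq\Lambda$ and deterministic numbers $u_w\ge0$ and $S>0$ such that

$$(Qc)_w\le u_w\ \text{ whenever }c\in\Lambda'\text{ and }c_w=1,\qquad\sum_wp_wu_w^2\le S^2,\qquad\max_wu_w\le\epsilon S. \tag{4}$$

Let $Z=\theta\sqrt D+S$. We first prove that

$$\Pr[A\cap\Lambda']\le C(Z/\epsilon)\Pr[A]+CN^{-10}, \tag{5}$$

and then make two choices of $\Lambda'$, $u$ and $S$.

*Thinning.* We may assume $Z\le\epsilon$, since otherwise (5) is trivial. Let $r_w=\epsilon(\theta+u_w)/Z$. These numbers satisfy (3). Indeed, $\theta+u_w\le\epsilon\theta\sqrt D+\epsilon S=\epsilon Z$, and $\sum_wp_w(\theta+u_w)^2\le Z^2$ by the triangle inequality.

Draw $c(0)$ with independent coordinates of means $p_we^{r_w}$. Let each coordinate $w$ that equals 1 turn to 0 independently at rate $r_w$. For $0\le t\le1$, the vector $c(t)$ has independent coordinates of means $p_we^{(1-t)r_w}$.

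We bound the time that this process spends in $\Lambda'$. Let $\psi(c)$ be $f(c)$ truncated to the interval $[1-2\theta,1]$. Since $Q$ is nonnegative, $\psi(c(t))$ never increases, and its total decrease is at most $2\theta$. Suppose that $c\in\Lambda'$ and $c_w=1$. Turning off $w$ lowers $f$ by $2(Qc)_w-Q_{ww}\ge(Qc)_w$. It therefore lowers $\psi$ by at least

$$\min\{\theta,(Qc)_w\}\ge\frac{\theta\,(Qc)_w}{\theta+u_w}.$$

So, while the process is in $\Lambda'$, the expected rate of decrease of $\psi$ is at least

$$\sum_{w:c_w=1}r_w\frac{\theta\,(Qc)_w}{\theta+u_w}=\frac{\epsilon\theta}{Z}f(c)\ge\frac{\epsilon\theta}{2Z}.$$

Hence, from any starting point, the expected time spent in $\Lambda'$ is at most $4Z/\epsilon$. As $A$ is increasing, $c(t)\in A$ implies $c(0)\in A$. Thus

$$\int_0^1\Pr[c(t)\in A\cap\Lambda']\,dt\le\frac{4Z}{\epsilon}\Pr[c(0)\in A].$$

Applying Lemma 2 to both sides gives (5).

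*First choice.* Take $\Lambda'=\Lambda$, $u_w=J$ and $S=J\sqrt D$. Then (4) holds, and we obtain the lemma with the term $J\sqrt D$.

*Second choice.* For the term $L\sqrt J$ we may assume $L\sqrt J\le\epsilon$, since otherwise the bound is trivial. Let $\mathcal I=\{w:Q_{ww}\le J\}$. Every $c\in\Lambda$ is supported on $\mathcal I$, because $Q_{ww}\le(Qc)_w$ when $c_w=1$. Let $q$ be the vector that equals $p$ on $\mathcal I$ and 0 elsewhere, and put

$$\tau=\sum_wq_wQ_{ww},\qquad\nu^2=q^TQq.$$

Consider the sums

$$\sum_{l\in\mathcal I}Q_{wl}c_l\quad(w\in\mathcal I),\qquad\sum_{l\in\mathcal I}Q_{ll}c_l,\qquad\sum_{l\in\mathcal I}(Qq)_lc_l.$$

Their means are $(Qq)_w$, $\tau$ and $\nu^2$. By Cauchy–Schwarz, their terms are at most $\sqrt{JQ_{ww}}$, $J$ and $\nu\sqrt J$ respectively. Let $\Lambda'$ be the part of $\Lambda$ on which all these sums obey the final bound of (1). Then $\Pr[\Lambda\setminus\Lambda']\le N^{-8}$, and we are done if $\Lambda'$ is empty. Otherwise, any $c\in\Lambda'$ satisfies

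$$\tau/2-CLJ\le f(c)<1,\qquad\nu^2/2-CL\nu\sqrt J\le q^TQc\le\nu\sqrt{f(c)}\le\nu.$$

Since $L\sqrt J\le1$, it follows that $\tau=O(1)$ and $\nu=O(1)$. Define

$$u_w=\min\left\{J,\ 2(Qq)_w+CL\sqrt{JQ_{ww}}\right\}$$

for $w\in\mathcal I$, and $u_w=0$ otherwise. The first condition of (4) holds by the definition of $\Lambda'$. Using $\min\{J,y+z\}^2\le2Jy+2z^2$ for $y,z\ge0$, we get

$$\sum_wp_wu_w^2=O(J\nu^2+L^2J\tau)=O(L^2J).$$

Finally, $u_w\le J\le\epsilon\sqrt J$. So (4) holds with $S=CL\sqrt J$, and (5) completes the proof. □

### 4.4 Bounding the resolvent

Let $B^{(v)}$ be the matrix $B$ with row and column $v$ removed, and let $\mu=\min_v\lambda_1(B^{(v)})$. By interlacing, $\lambda_2\le\mu\le\lambda$. Define

$$\phi_v(s)=\begin{cases}\det(sI-B^{(v)})&\text{if }s>\lambda_1(B^{(v)}),\\0&\text{otherwise.}\end{cases}$$

For $s>\mu$, the *leader at $s$* is the vertex that maximizes $\phi_v(s)/\sqrt{D_v}$, with ties broken by smallest index. The maximum is positive, so the leader satisfies $\lambda_1(B^{(v)})<s$. When $s>\lambda$, Cramer's rule gives $\Gamma_{vv}(s)=\phi_v(s)/\det(sI-B)$. In that case the leader also maximizes $\Gamma_{vv}(s)/\sqrt{D_v}$.

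For $\eta>0$ and an integer multiple $s$ of $\eta$, define the event

$$A_{v,s,\eta}=\{s-3\eta\le\mu<s,\text{ and }v\text{ is the leader at }s\}.$$

**Lemma 5** *The event $A_{v,s,\eta}$ is preserved when edges incident to $v$ are added. For each $\eta$ we have $\sum_{v,s}\Pr[A_{v,s,\eta}]=3$.*

PROOF: For $s>\lambda_1(B^{(w)})$ we have

$$\ln\phi_w(s)=(N-1)\ln s-\sum_{k\ge1}\frac{\operatorname{tr}\,(B^{(w)})^k}{ks^k}.$$

The traces count closed walks, and $\lambda_1(B^{(w)})$ is monotone in the edge set. So adding edges never increases any $\phi_w(s)$, and never decreases $\mu$. Adding edges at $v$ leaves $B^{(v)}$ unchanged. Hence $\mu\le\lambda_1(B^{(v)})<s$ remains true, $\phi_v(s)$ is unchanged, and $v$ remains the leader.

For the second claim, exactly three multiples of $\eta$ lie in $(\mu,\mu+3\eta]$, and each of them has one leader. □

We anchor the events at $\mu$ rather than at $\lambda$ because new edges at $v$ can push $\lambda$ past $s$, but cannot do so to $\mu$. For $R\ge1$, let

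$$\operatorname{err}(R)=\sqrt{\frac{L^3}{\kappa}}\left(\frac1R+\min\left\{\rho,\ \left(\frac{L^2}{\sigma}\right)^{1/3}\right\}\right).$$

**Theorem 1** *Consider any random graph with independent edges of probability at most $1-\kappa$, and let $R\ge1$. With probability at least $1-C\operatorname{err}(R)$ we have $\lambda\ge\sigma/2$, $g>0$, and*

$$\Gamma_{vv}(\lambda+g)\le\frac{R\sqrt{D_v}}{\lambda}\qquad\text{for every vertex }v.$$

PROOF: If $N$ is bounded, or if $\sigma^2<L/\kappa$, then $\operatorname{err}(R)$ is bounded below by a positive constant and there is nothing to prove. So let $L\ge4$ and $\sigma^2\ge L/\kappa$. Lemma 1 then gives $D_v\le3\sigma^2$ for all $v$. Since $\operatorname{err}(R)\ge1/\sigma\ge1/N$, we may ignore events of probability $O(1/\sigma)$, including the event $\lambda<\sigma/2$. The minimum in the definition of $\operatorname{err}$ is at least $1/N$, so we may also assume $R\le N$.

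Let $\eta_0$ be the largest power of 2 that is at most $N^{-3}$. A *scale* is a power of 2 in $[\eta_0,N]$, so there are $O(L)$ scales. For a scale $\eta$, a multiple $s$ of $\eta$ and a vertex $v$, define the bad event

$$\mathcal F_{v,s,\eta}=A_{v,s,\eta}\cap\{\sigma/2\le\lambda<s\}\cap\{\Gamma_{vv}(s)>R\sqrt{D_v}/s\}.$$

Since $0\le\mu<N$, only $O(N^5)$ of these events are nonempty.

*The bad events are unlikely.* Fix $v,s,\eta$ and condition on $B^{(v)}$. We may assume that $\lambda_1(B^{(v)})<s$, since otherwise $A_{v,s,\eta}$ fails. Let $c$ be the indicator vector of the neighbors of $v$, and let

$$Q=s^{-1}(sI-B^{(v)})^{-1}.$$

This matrix is positive definite with nonnegative entries. When $\lambda<s$, the Schur complement formula gives, for $\Gamma=\Gamma(s)$ and $w\ne v$,

$$\Gamma_{vv}=\frac{1}{s(1-c^TQc)},\qquad\Gamma_{wv}=s\,\Gamma_{vv}\,(Qc)_w.$$

Suppose that $\mathcal F_{v,s,\eta}$ occurs. The first identity gives $1-\theta\le c^TQc<1$, where $\theta=1/(R\sqrt{D_v})\le1/2$. In particular $c\neq0$. Since $\Gamma$ is positive definite and $v$ is the leader, the second identity gives

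$$(Qc)_w\le\frac1s\sqrt{\frac{\Gamma_{ww}}{\Gamma_{vv}}}\le\frac2\sigma\left(\frac{D_w}{D_v}\right)^{1/4}.$$

Let $J$ be the maximum of the right-hand side over all $w$ with $p_{vw}>0$. Then $c$ belongs almost surely to the set $\Lambda$ of Lemma 4.

We have $J\sqrt{D_v}\le2\rho$ and $J^2\sqrt{D_v}\le7/\sigma$. The latter implies

$$\min\{J\sqrt{D_v},L\sqrt J\}\le(J\sqrt{D_v})^{1/3}(L\sqrt J)^{2/3}\le(7L^2/\sigma)^{1/3}.$$

By Lemma 5, the event $A_{v,s,\eta}$ is increasing in $c$. We apply Lemma 4 with $D=D_v$ and average over $B^{(v)}$. This gives

$$\Pr[\mathcal F_{v,s,\eta}]\le\frac{C\operatorname{err}(R)}{L}\Pr[A_{v,s,\eta}]+CN^{-8}.$$

We sum over $v$ and $s$ using Lemma 5, and then over the $O(L)$ scales. The probability that some bad event occurs is $O(\operatorname{err}(R))$.

*Without bad events the conclusion holds.* Suppose that $\lambda\ge\sigma/2$ and that no bad event occurs. Let $\eta$ be the largest scale that is at most $\max\{\lambda-\mu,\eta_0\}$, so that $\lambda-\mu<2\eta$. Let $s$ be the multiple of $\eta$ in $(\lambda,\lambda+\eta]$, and let $v$ be the leader at $s$. Then $A_{v,s,\eta}$ occurs, and hence $\Gamma_{vv}(s)\le R\sqrt{D_v}/s$. Since $v$ is the leader,

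$$\Gamma_{ww}(s)\le R\sqrt{D_w}/\lambda\qquad\text{for every }w. \tag{6}$$

The right-hand side of (6) is at most $4N$. Some vertex $w$ has $x_w^2\ge1/N$, and for this vertex $\Gamma_{ww}(s)\ge x_w^2/(s-\lambda)\ge1/(N\eta)$. Hence $\eta\ge1/(4N^2)>\eta_0$. By the choice of $\eta$, this means that $\eta\le\lambda-\mu\le g$. So $g>0$ and $s\le\lambda+g$. The theorem follows from (6), because $\Gamma_{ww}$ is nonincreasing. □

### 4.5 Stability of HITS

We can now prove our main result.

**Theorem 2** *Let $G$ be drawn from any class $\mathcal G_n(P)$, and let $R\ge1$. With probability at least $1-C\operatorname{err}(R)$, where $C$ is an absolute constant, we have $\sigma_1>\sigma_2$ and the following holds. For every graph $G'$ on the same nodes,*

$$\|a(G)-a(G')\|\le\frac{68R}{\sigma}\sum_{(i,j)\in K}\left(d_i^{out}d_j^{in}\right)^{1/4},$$

*where $K$ is the set of links in which $G$ and $G'$ differ.*

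PROOF: Apply Theorem 1 to the bipartite graph of Section 3.3. It gives $\Gamma_{vv}(\lambda+g)\le2R\sqrt{D_v}/\sigma$ for all $v$. Now use Lemma 3 and the inequality $\|a-a'\|\le\sqrt2\,\|x-x'\|$. □

**Corollary 1** *If $k=k(n)\ge1$ satisfies $k\rho\sqrt{L^3/\kappa}\to0$, then $\max_{G'\in\mathcal C_k(G)}\|a(G)-a(G')\|\to0$ in probability. In particular, for constant $\kappa$, HITS is stable with high probability on $\mathcal G_n(P)$ under either of the following conditions.*

1. $\sigma^4=\omega(\Delta_{in}\Delta_{out}\log^6n)$.
2. *The larger of $\Delta_{in}$ and $\Delta_{out}$ exceeds the smaller by a factor $\omega(\log^6n)$.*

PROOF: Choose $R$ with $R=\omega(\sqrt{L^3/\kappa})$ and $Rk\rho=o(1)$. Then $\operatorname{err}(R)\to0$, and the bound of Theorem 2 is at most $68Rk\rho$. Condition 1 says that $\rho L^{3/2}\to0$. Under condition 2, Lemma 1 gives $\sigma^2\ge(1-o(1))\max\{\Delta_{in},\Delta_{out}\}$, which implies condition 1. □

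Theorem 2 remains informative when these conditions fail. Let $\kappa$ be constant and $\sigma\ge\log^7n$. Then $\operatorname{err}(L^2)=O(L^{-1/6})$ with no further assumption, which gives the bound displayed in the Introduction. Since all degrees are $O(\sigma^2)$, the link $(i,j)$ contributes

$$O\left(L^2\left(\min\{d_i^{out},d_j^{in}\}/\sigma^2\right)^{1/4}\right).$$

A bounded set of changes can therefore destabilize HITS only if it contains a link for which both $d_i^{out}$ and $d_j^{in}$ are $\Omega(\sigma^2/L^8)$.

The slow convergence found in [20] is also atypical.

**Corollary 2** *Let $\kappa$ be constant, let $\sigma\ge\log^7n$, and let $m$ be the expected number of links. With high probability, for every $0<\delta<1$, HITS is within distance $\delta$ of its limit after $O\big(\sqrt{n(m+nL)}\,L^2\ln(n/\delta)\big)$ iterations.*

PROOF: We have $x_v^2/g\le\Gamma_{vv}(\lambda+g)$. Summing the bound of Theorem 1 over $v$, with $R=L^2$, gives

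$$\lambda/g\le L^2\sum_v\sqrt{D_v}=O\left(L^2\sqrt{n(m+nL)}\right).$$

The normalized all-ones vector has inner product at least $n^{-1/2}$ with $a$. After $t$ iterations, the tangent of its angle with $a$ is therefore at most $\sqrt n\,(1-g/\lambda)^{2t}$. □

## 5 Case studies

### 5.1 Power law graphs

Donato et al. [11] consider product graphs $p_{ij}=\hat h_i\hat a_j$ with $\hat h_i=\Theta(1)$, $\hat h_i\le1$ and $\hat a_j=cj^{-\beta}$. The expected in-degrees follow a power law with exponent $\alpha=1+1/\beta$, and their proof of stability requires $\alpha\ge3$. Fix any $c<1$ and any $\beta>0$. Then $\Delta_{in}=\Theta(n)$ and $\Delta_{out}=O(n^{\max\{1-\beta,0\}}\log n)$. By Corollary 1, HITS is stable with high probability for every exponent $\alpha>1$.

Neither the density nor the product form matters here. Take any model with constant $\kappa$ whose largest degrees have the usual power law orders

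$$\Delta_{in}=n^{1/(\alpha_{in}-1)+o(1)},\qquad\Delta_{out}=n^{1/(\alpha_{out}-1)+o(1)}.$$

If $\alpha_{in}\ne\alpha_{out}$, then HITS is stable with high probability, even against polynomially many changes. This holds however the links are arranged into communities. The exponents measured on the Web are about 2.1 and 2.7 [8].

The condition $\alpha_{in}\neq\alpha_{out}$ cannot be dropped, even for product graphs. Fix $\beta_{in},\beta_{out}\in(0,1/2)$, and let

$$\hat a_j=n^{-1/2}(n/j)^{\beta_{in}},\qquad\hat h_{n+1-i}=n^{-1/2}(n/i)^{\beta_{out}},\qquad p_{ij}=\hat h_i\hat a_j.$$

The vectors $\hat a$ and $\hat h$ have Euclidean norm $\Theta(1)$ and coordinate sum $\Theta(\sqrt n)$. The graph has constant average degree, and its exponents are $1+1/\beta_{in}$ and $1+1/\beta_{out}$.

**Theorem 3** *On this class, HITS is stable with high probability if and only if $\beta_{in}\ne\beta_{out}$.*

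PROOF: If the exponents differ, Corollary 1 applies. Suppose that $\beta_{in}=\beta_{out}=\beta$. In the bipartite graph, let $v$ and $w$ be the hub and the authority of largest expected degree. This degree is $t=\Theta(n^\beta)$, so $t^2=o(n)$. With high probability the edge $vw$ is absent. We show that, with probability bounded away from 0, adding it moves $a$ by $\Omega(1)$.

Let $B_0$ be the matrix $B$ with $v$ and $w$ removed. Let $b_v,b_w$ indicate their remaining neighbors, and let $k_v,k_w$ count them. The two counts are independent, with mean $t-o(1)$ and variance $(1-o(1))t$. By the central limit theorem, with probability bounded away from 0 both are $(1+o(1))t$ and

$$1\le\sqrt{k_w}-\sqrt{k_v}\le2. \tag{7}$$

We claim that $\|B_0\|\le(1-\gamma)\sqrt t$ with high probability, for some constant $\gamma>0$. Fix an integer $M$, and consider the vertices of ranks $2,\dots,M$ on the two sides. The expected number of edges and common neighbors among them is $O(t^2/n)=o(1)$. So with high probability their edges form disjoint stars, of norm at most $(1+o(1))\sqrt{2^{-\beta}t}$. By (2) and $\|P\|=O(1)$, the other edges have norm at most $(C+o(1))\sqrt{M^{-\beta}t}$. Taking $M$ large proves the claim.

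The coordinate of $B_0b_v$ at hub $i$ is a sum of independent Bernoulli variables, with total mean at most $\hat h_i\hat h_n\|\hat a\|^2$. Hence $E\|B_0b_v\|^2=O(t)$, and the same holds for $w$. Also $E[b_w^TB_0b_v]=O(t^2/n)$. So with high probability both squared norms are at most $t^{5/4}$, and $b_w^TB_0b_v=0$. By bipartiteness, $b_v^Tb_w=b_v^TB_0b_v=b_w^TB_0b_w=0$. For $s\ge\sqrt{k_w}$, the matrix $\Gamma_0=(sI-B_0)^{-1}$ has norm $O(t^{-1/2})$ and satisfies

$$\Gamma_0=I/s+B_0/s^2+B_0\Gamma_0B_0/s^2.$$

It follows that, uniformly in $s$,

$$b_v^T\Gamma_0b_v=k_v/s+o(1),\qquad b_w^T\Gamma_0b_w=k_w/s+o(1),\qquad b_v^T\Gamma_0b_w=o(1).$$

Let $e\in\{0,1\}$ indicate whether the edge $vw$ is included, and let $(\lambda,x)$ be the resulting top eigenpair. Then $\lambda\ge\sqrt{k_w}$, and we take $s=\lambda$. Outside $\{v,w\}$, the vector $x$ equals $\Gamma_0(x_vb_v+x_wb_w)$, which has norm $O(x_v+x_w)$. So $x_v+x_w=\Omega(1)$. The eigenvalue equations at $v$ and $w$ become

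$$(\lambda-k_v/\lambda)\,x_v=e\,x_w+o(1),\qquad(\lambda-k_w/\lambda)\,x_w=e\,x_v+o(1).$$

For $e=0$, inequality (7) gives $\lambda-k_v/\lambda\ge1$, so $x_v=o(1)$. Then $x_w=\Omega(1)$, and the second equation gives $\lambda=\sqrt{k_w}+o(1)$. For $e=1$ the eigenvalue is larger by at most 1, so $\lambda-k_v/\lambda\le2(\lambda-\sqrt{k_v})\le7$. The first equation gives $7x_v\ge x_w-o(1)$, and hence $x_v=\Omega(1)$.

Thus the hub vector moves by $\Omega(1)$. Since $h=Wa/\sigma_1$, we have $\|h-h'\|\le\|a-a'\|+2/\sigma_1$. So the authority vector also moves by $\Omega(1)$. □

### 5.2 Arbitrary graphs with lost links

Since $P$ is arbitrary, it can be a multiple of the adjacency matrix of a fixed graph. This models a crawl that misses each link with a small probability.

**Theorem 4** *Fix $\gamma>0$. Let $G_0$ be any graph on $n$ nodes whose largest in-degree $M_{in}$ and largest out-degree $M_{out}\ge1$ satisfy $M_{in}\ge n^\gamma M_{out}$. Delete each link independently with probability $\kappa$, where $n^{-\gamma/4}\le\kappa\le1/2$. Then HITS is stable with high probability on the resulting graph.*

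PROOF: We have $\Delta_{in}=O(M_{in})$ and $\Delta_{out}=O(M_{out}L/\kappa)$. By Lemma 1, $\sigma^2\ge M_{in}/2-2$. Therefore

$$\rho^4L^6/\kappa^2=O(L^7n^{-\gamma}/\kappa^3)=o(1),$$

and Corollary 1 applies. □

The graph $G_0$ may be adversarial, or it may come from a model with dependent links, such as preferential attachment. The theorem does not say that the output is close to $a(G_0)$. That is false already for two disjoint equal in-stars. It says that the random losses settle every close contest by a margin that a few more links cannot overturn.

### 5.3 Eigenvector centrality

Theorem 1 and Lemma 3 do not use bipartiteness. Together they give the following.

**Theorem 5** *Consider any undirected random graph with independent edges of probability at most $1-\kappa$, and let $R\ge1$. With probability at least $1-C\operatorname{err}(R)$ the top eigenvalue is simple, and every set $K$ of edge changes moves the principal eigenvector by at most $48(R/\sigma)\sum_{vw\in K}(D_vD_w)^{1/4}$.*

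For constant $\kappa$, eigenvector centrality is therefore stable with high probability whenever $\|EB\|^2=\omega(\max_vD_v\cdot\log^3N)$. For example, this holds if we keep each edge of an arbitrary $d$-regular graph with probability $1/2$, where $d=\omega(\log^3N)$. No expansion is required.

## 6 Tightness of the bound

Theorem 2 says that one link moves the authority vector by at most $\rho$ times a polylogarithmic factor. We now show that $\rho$ is the correct order for all its values between $n^{-1/6}$ and 1.

**Theorem 6** *Let $d\to\infty$ and $d^{1/2}\le t\le d^{2/3}$. There is a class $\mathcal G_n(P)$ with $n=4d+2$, $\kappa=1/2$, $\Delta_{in}=\Delta_{out}=\Theta(d)$ and $\sigma=\Theta(t)$ that has the following property. With probability at least $1/3$, adding one link moves the authority vector by $\Omega(\sqrt d/t)=\Omega(\rho)$.*

PROOF: Let $\zeta=\sqrt d/t$. The graph $X$ has $d$ authorities, $d$ ordinary hubs and one special hub $i$. Each ordinary hub links to each authority with probability $t/d$, and $i$ does so with probability $1/2$. Let $Y$ be an independent copy of $X$ with all links reversed, and let $j$ be its special authority. The graph $G$ is the disjoint union of $X$ and $Y$. We write $\sigma_X$ and $\sigma_Y$ for their top singular values.

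Let $W_0$ be the matrix of the ordinary hubs of $X$, and let $b$ be the row of $i$. By (1) and (2), the following hold with probability $1-O(1/d)$: we have $\|W_0-EW_0\|=O(\sqrt t)$, all row and column sums of $W_0$ are at most $2t$, and $b$ has at least $d/3$ ones. In that case we call $X$ *typical*, and then $t/2\le\sigma_X\le2t$. In particular $\sigma=\Theta(t)$.

Let $X$ be typical, with hub vector $(u,u_i)$ and authority vector $v$. Then

$$\sigma_Xu=W_0v,\qquad\sigma_Xu_i=b^Tv,\qquad\sigma_Xv=W_0^Tu+u_ib.$$

The second equation gives $u_i\le2\zeta$. Splitting $W_0$ into its mean and the remainder, we get

$$u=\alpha_0\mathbf 1+r_0,\qquad v=\alpha_1\mathbf 1+\alpha_2b+r_1,$$

where $0\le\alpha_0,\alpha_1,\alpha_2\le4/\sqrt d$, and $\|r_0\|,\|r_1\|=O(t^{-1/2})=O(d^{-1/4})$. Since $\|v\|=1$, we have $(\alpha_1+\alpha_2)\sqrt d\ge1-o(1)$. Hence

$$b^Tv\ge\sqrt d/4\qquad\text{and}\qquad u_i=\Theta(\zeta). \tag{8}$$

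The decomposition also gives $\|u\|_4^4+\|v\|_4^4=O(1/d)$. For typical $X$, the sum over links in Lemma 1 is therefore at most

$$t\left(\|u\|_4^4+\|v\|_4^4\right)+u_i^2=O(t/d+\zeta^2)=O(\zeta^2),$$

where we used $t^3\le d^2$. Atypical graphs contribute $O(1/d)$ to its expectation. So $\operatorname{Var}\sigma_X=O(\zeta^2)$.

The variables $\sigma_X$ and $\sigma_Y$ are independent and identically distributed. By Theorem 2 they differ with high probability. By Chebyshev's inequality, with probability at least $1/3$ both graphs are typical and

$$0<\sigma_X-\sigma_Y=O(\zeta).$$

On this event $a$ equals $v$ on $X$ and vanishes on $Y$. Add the link $(i,j)$, and let $\sigma'$, $h'$, $a'$ be the new top singular value and vectors. Then $t/2\le\sigma'\le3t$. We may assume $\|a-a'\|\le1/8$, since otherwise we are done. By (8),

$$h_i'\ge b^Ta'/\sigma'=\Omega(\zeta),\qquad\text{while}\qquad a_j'\le\sqrt{d+1}/\sigma'=O(\zeta).$$

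Let $x$, $y$ and $x'$ be the unit top eigenvectors of the bipartite forms of $X$, $Y$ and the new graph. Taking the inner product of $B'x'=\sigma'x'$ with $x$ and with $y$ gives

$$(\sigma'-\sigma_X)\,x^Tx'=x_ix_j'=O(\zeta^2),\qquad(\sigma'-\sigma_Y)\,y^Tx'=y_jx_i'=\Omega(\zeta^2).$$

Since $x^Tx'\ge a^Ta'/2\ge1/4$, the first identity gives $\sigma'-\sigma_X=O(\zeta^2)$, and so $\sigma'-\sigma_Y=O(\zeta)$. The second identity then gives $y^Tx'=\Omega(\zeta)$. Thus the restriction of $x'$ to $Y$ has norm $\Omega(\zeta)$.

The hubs of $Y$ link only inside $Y$, and $\sigma'\ge\sigma_Y$. So on $Y$ the norm of $h'$ is at most that of $a'$. Hence $a'$ has norm $\Omega(\zeta)$ on $Y$, where $a$ vanishes. □

This class also separates our result from the earlier criteria. For $t=d^{2/3}$, the eigengap is $O(n^{-1/6})$ in probability, and $\sigma_1^2-\sigma_2^2=O(\sqrt d)$ in probability, while the largest out-degree is $\Theta(d)$. So the conditions of [11] and [18] both fail. Yet by Corollary 1, with high probability HITS withstands any $n^{1/6}/\log^2n$ changes.

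## 7 Conclusions

We proved that independent randomness in the links makes HITS stable without any assumption on the eigengap. Once the top singular value exceeds a polylogarithmic bound, the only possible source of instability is a link that joins a hub and an authority of almost maximal degree. Such a link can indeed be destabilizing.

Several questions remain. We do not know the optimal power of the logarithm in Corollary 1. Our results concern weights in the $L_2$ norm, and they do not imply stability in the $L_1$ norm, rank stability, or similarity to INDEGREE. Finally, we treat models with dependent links only after random link loss. It would be interesting to prove an analogue of Theorem 1 when every page chooses a fixed number of links.

## A Proof of Lemma 2

PROOF: We discard the coordinates with $p_w=0$, and write $p'_w=p_we^{r_w}$. Since $r_w\le\kappa/L\le\kappa/4$, we have $p'_w-p_w\le2p_wr_w\le\kappa/2$. Hence $p'_w\le2p_w$ and $1-p'_w\ge(1-p_w)/2>0$.

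The log-likelihood ratio $X=\ln(\Pr'[c]/\Pr[c])$ equals a constant plus $\sum_w\delta_wc_w$, where

$$\delta_w=\ln\frac{p'_w(1-p_w)}{p_w(1-p'_w)}=\int_0^{r_w}\frac{dr}{1-p_we^r}.$$

Thus $0\le\delta_w\le2r_w/(1-p_w)\le2/L$. Under either measure, (3) gives

$$\operatorname{Var}X\le\sum_w2p_w(1-p_w)\delta_w^2\le\frac8\kappa\sum_wp_wr_w^2\le\frac8L.$$

By Jensen's inequality the two means satisfy $EX\le0\le E'X$. Their difference is

$$\sum_w(p'_w-p_w)\delta_w\le\frac4\kappa\sum_wp_wr_w^2\le\frac4L.$$

So both means lie in $[-1,1]$. By the first inequality in (1), there is an absolute constant $C_0$ such that $|X|\le C_0$ with probability at least $1-N^{-10}$ under either measure. On the event $|X|\le C_0$, the two measures agree up to a factor $e^{C_0}$. This proves both inequalities. □
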